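\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Optimal Learning of Unions of $k$-Testable Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Linard, de la Higuera and Vaandrager proved that unions of $k$-testable languages in the strict sense ($k$-TSS) are identifiable in the limit from positive examples. We determine how many mind changes this takes. For arbitrary unions over $q$ symbols, the optimum is $\beta_q^{(1+o(1))q^k}$ for a constant $\beta_q$, and $1.6468<\beta_2<1.6478$. The existence of this constant answers a question of Tan and Shallit on the sets of substrings of a string. For unions of at most $m$ languages, with $2\le m=o(q^{k/2})$, we find the optimum up to a factor $1+o(1)$. Over two symbols it is asymptotic to $(m^2+m+1)2^{(k-1)m}/m!$. A learner derived from a Galois connection attains this asymptotic bound, in polynomial time for each fixed $m$.
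\keywords{grammatical inference \and $k$-testable languages \and union of languages \and mind changes \and de Bruijn graphs}
\end{abstract}

\section{Introduction}

A learner that identifies a language in the limit \cite{Gold} may revise its hypothesis any finite number of times. The number of these revisions, called \emph{mind changes}, is a standard measure of the cost of learning \cite{LZ,LS}.

We study this cost when the examples come from several languages and are presented together. Consider the sample $\{abaca, abada, acada\}$. It may come from the three languages $a\{ba,ca\}^*$, $a\{ba,da\}^*$ and $a\{ca,da\}^*$. If there are only two sources, however, then two of the strings share a source, which suggests the larger language $a\{ba,ca,da\}^*$. We therefore ask what learning costs in general, and how much is saved by a bound $m$ on the number of languages.

Our languages are $k$-testable in the strict sense ($k$-TSS) \cite{MP}, over an alphabet with $q\ge2$ symbols. Garc\'ia and Vidal \cite{GV} showed how to learn one such language. Linard, de la Higuera and Vaandrager \cite{LHV} described these languages by a Galois connection, and proved that their unions are identifiable from positive examples \cite[Theorem 3]{LHV}. Convergence in their proof rests on the finiteness of the set of $k$-test vectors. This gives $2^{O(q^k)}$ mind changes, whatever the number of components, and no lower bound. General results on bounded unions give identifiability \cite{Wright} and ordinal mind change bounds \cite{AJS}. We know of no earlier determination of the optimal number $\MC(k,m)$ of mind changes for unions of $k$-TSS languages.

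Our first contribution concerns arbitrary unions, the class treated in \cite{LHV}. For each $q$ there is a constant $1<\beta_q<2$ such that
\[
\MC(k,\infty)=\beta_q^{\,q^k(1+O(\log k/k))}.
\]
The proof requires counting the sets that occur as the set of length-$k$ substrings of a string. For binary circular strings, Tan and Shallit \cite{TS} placed this number between $(\sqrt2)^{2^k}$ and $(\sqrt[4]{10})^{2^k}$, and asked whether its $2^k$-th root converges. We show that it converges to $\beta_2$, and narrow their range of about $[1.414,1.778]$ to $[1.6468,1.6478]$.

Our second contribution concerns bounded unions. For $2\le m=o(q^{k/2})$,
\begin{equation}\label{eq:bounded}
\MC(k,m)\sim\frac{(q^k-q^{k-1})^m}{m!}\left(1+\frac{2m}{q-1}+\frac{m(m-1)}{(q-1)^2}\right).
\end{equation}
A simple incremental algorithm achieves this. For fixed $m$ it makes a number of mind changes that is singly exponential in $k$, whereas the learner in the proof of \cite[Theorem 3]{LHV} can make doubly exponentially many on the same class. We also obtain the order of $\log\MC(k,m)$ for every $m$, and show that a bound $m\ge q^k+2$ saves nothing at all.

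Section~\ref{sec:def} fixes the notation and extends the Galois connection to unions. Section~\ref{sec:unions} proves the bounds on mind changes. Section~\ref{sec:case} evaluates them for binary and for large alphabets.

\section{$k$-Testable Languages}\label{sec:def}

This section restates the definitions of \cite{LHV} in terms of sets of features, in the manner of Heinz \cite{Heinz}, and relates mind changes to chains of languages.

\subsection{Strings}

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, and let $k\ge2$. A string is \emph{short} if its length is less than $k-1$, and \emph{long} otherwise. We abbreviate
\[
n=q^{k-1},\qquad r=q^k-n,\qquad s=|\Sigma^{<k-1}|<n,\qquad \mathbf{0}=0^{k-1}.
\]
A binomial coefficient with negative lower index is zero.

The \emph{de Bruijn graph} $G_k$ has vertex set $\Sigma^{k-1}$ and edge set $\Sigma^k$. An edge leads from its prefix of length $k-1$, its \emph{tail}, to its suffix of length $k-1$, its \emph{head}. Long strings correspond to walks in $G_k$. The graph has a Hamiltonian cycle, given by a de Bruijn sequence. We call a set of edges \emph{strongly connected} if it is nonempty and forms a strongly connected graph on the vertices that it touches.

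\subsection{$k$-Testable Languages}

\begin{definition}
Let $\bullet\notin\Sigma$. The \emph{feature set} $\varphi(w)$ of a long string $w$ is the set of substrings of length $k$ of $\bullet w\bullet$. For a short string, $\varphi(w)=\{\bullet w\bullet\}$. Let $\Phi$ be the set of all features. A language is \emph{$k$-TSS} if, for some $Z\subseteq\Phi$, it equals
\[
\gamma_k(Z)=\{w\in\Sigma^*\mid\varphi(w)\subseteq Z\}.
\]
For $1\le m\le\infty$, the class of unions of at most $m$ such languages is denoted $\cU_{k,m}$.
\end{definition}

Subsets of $\Phi$ correspond bijectively to the $k$-test vectors of \cite{LHV}: the vector $\langle I,F,T,C\rangle$ gives the set ${\bullet}I\cup F{\bullet}\cup T\cup{\bullet}(C\cap\Sigma^{<k-1}){\bullet}$, which denotes the same language. We have $|\Phi|=q^k+2n+s\le3q^k$ and $1\le|\varphi(w)|\le q^k+2$. Each class $\cU_{k,m}$ is finite and contains $\emptyset$ and $\Sigma^*$.

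Between any two vertices of a strongly connected edge set there is a walk that uses exactly the edges of that set. This gives our supply of feature sets.

\begin{proposition}\label{prop:walk}
If $T\subseteq\Sigma^k$ is strongly connected and touches $u$ and $v$, then $T\cup\{{\bullet}u,v{\bullet}\}$ is the feature set of a string.
\end{proposition}

To handle unions, we record which features occur together.

\begin{definition}
An \emph{$m$-test} is a nonempty set of at most $m$ features. For a language $L$ and a set $\cZ$ of $m$-tests, let
\begin{align*}
\alpha_{k,m}(L)&=\{E\mid E\text{ is an $m$-test and }E\subseteq\varphi(w)\text{ for some }w\in L\},\\
\gamma_{k,m}(\cZ)&=\{w\in\Sigma^*\mid\alpha_{k,m}(\{w\})\subseteq\cZ\}.
\end{align*}
We write $\cl_m$ for $\gamma_{k,m}\circ\alpha_{k,m}$.
\end{definition}

Every language $\gamma_{k,m}(\cZ)$ is a union of $k$-TSS languages, since with a string $w$ it contains all of $\gamma_k(\varphi(w))$.

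\begin{theorem}[Galois connection for unions]\label{thm:galois}
For every language $L$ and every set $\cZ$ of $m$-tests,
\[
\alpha_{k,m}(L)\subseteq\cZ\iff L\subseteq\gamma_{k,m}(\cZ).
\]
Moreover, $\cl_m(L)$ is the intersection of all members of $\cU_{k,m}$ that contain $L$.
\end{theorem}
\begin{proof}
Both sides of the equivalence say that $\alpha_{k,m}(\{w\})\subseteq\cZ$ for all $w\in L$.

If $w\notin\cl_m(L)$, some $m$-test $E\subseteq\varphi(w)$ lies in no $\varphi(x)$ with $x\in L$. Then $\bigcup_{e\in E}\gamma_k(\Phi\setminus\{e\})$ belongs to $\cU_{k,m}$, contains $L$ and omits $w$.

Conversely, suppose that $\gamma_k(Z_1)\cup\dots\cup\gamma_k(Z_l)$ contains $L$ and omits $w$, where $1\le l\le m$. Choose $e_i\in\varphi(w)\setminus Z_i$. The $m$-test $\{e_1,\dots,e_l\}$ lies in no $Z_i$, hence in no $\varphi(x)$ with $x\in L$. So $w\notin\cl_m(L)$. \qed
\end{proof}

In particular, $\cl_m$ is monotone and inflationary, and it fixes every member of $\cU_{k,m}$. The case $m=1$ is the Galois connection of \cite{LHV}. The passage to larger $m$ is the familiar rewriting of an $m$-term DNF formula as an $m$-CNF formula \cite{PV}.

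\subsection{Learning and Mind Changes}

A \emph{text} for $L$ is an infinite sequence of strings and pauses in which exactly the strings of $L$ occur. A \emph{learner} maps every finite sequence, including the empty one, to a description of a language. It \emph{identifies} $L$ if its output stabilizes on a description of $L$ on every text for $L$. Each change of output is a \emph{mind change}.

\begin{definition}
$\MC(k,m)$ is the least $h$ such that some learner identifies every $L\in\cU_{k,m}$ with at most $h$ mind changes on every text for $L$.
\end{definition}

The link between mind changes and chains is known in general; see \cite{LS}. We need the following instance, whose lower bound holds also for noncomputable learners.

\begin{proposition}\label{prop:chain}
$\MC(k,m)$ is the largest $h$ for which $\cU_{k,m}$ contains a chain $L_0\subsetneq\dots\subsetneq L_h$. It is attained by a computable learner that outputs lists of at most $m$ $k$-test vectors and converges to a shortest list for the target.
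\end{proposition}
\begin{proof}
Given a chain and a successful learner, present a text for $L_0$ until the output denotes $L_0$. Continue the sequence as a text for $L_1$ until the output denotes $L_1$, and so on. This forces $h$ mind changes on a text for $L_h$.

For the converse, let $S$ be the set of strings seen so far. If $\cl_m(S)\in\cU_{k,m}$, output the lexicographically first shortest list for it. Otherwise keep the previous output. The first case applies to $S=\emptyset$, and the rule is effective because it compares finitely many regular languages. The successive hypotheses form a chain in $\cU_{k,m}$. On a text for $L\in\cU_{k,m}$ we eventually have $\alpha_{k,m}(S)=\alpha_{k,m}(L)$, and from then on $\cl_m(S)=L$. \qed
\end{proof}

\section{Learning Unions of $k$-TSS Languages}\label{sec:unions}

We begin with a construction of long chains. We then match it by an algorithm for bounded unions, and finally evaluate it for arbitrary unions.

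\subsection{Generalities}

\begin{lemma}\label{lem:lex}
For every $B\subseteq\Phi$, $\MC(k,m)$ is at least the number of distinct sets of the form $\varphi(w)\setminus B$ that have at most $m$ elements.
\end{lemma}
\begin{proof}
Enumerate $\Phi\setminus B$ as $e_1,e_2,\dots$. For $E\subseteq\Phi\setminus B$ put $\nu(E)=\sum_{e_i\in E}2^i$ and
\[
L_E=\{w\mid\nu(\varphi(w)\setminus B)<\nu(E)\}.
\]
For $e_i\in E$ let $E^{(i)}=\{e_j\mid j<i\}\cup\{e_j\in E\mid j>i\}$. Then $\nu(E^{(i)})<\nu(E)$. Conversely, if $\nu(E')<\nu(E)$ and $i$ is the largest index at which the two sets differ, then $e_i\in E$ and $E'\subseteq E^{(i)}$. Hence
\[
L_E=\bigcup_{e_i\in E}\gamma_k(B\cup E^{(i)}),
\]
and $L_E\in\cU_{k,m}$ whenever $|E|\le m$.

List the sets in the statement as $E_1,\dots,E_h$, by increasing value of $\nu$. Then
\[
L_{E_1}\subsetneq\dots\subsetneq L_{E_h}\subsetneq\Sigma^*,
\]
because a string with $\varphi(w)\setminus B=E_i$ lies outside $L_{E_i}$ and inside the next language. Apply Proposition~\ref{prop:chain}. \qed
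\end{proof}

Let $P_k$ be the number of distinct feature sets $\varphi(w)$, for $w\in\Sigma^*$.

\begin{theorem}\label{thm:exact}
If $q^k+2\le m\le\infty$, then $\MC(k,m)=P_k$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lex} with $B=\emptyset$ gives the lower bound. Membership of $w$ in a union depends only on $\varphi(w)$. So each step of a chain adds a new feature set, and there are at most $P_k$ steps. \qed
\end{proof}

The learner in the proof of \cite[Theorem 3]{LHV} outputs $\bigcup_{w\in S}\gamma_k(\varphi(w))$. Present it with one string for each feature set, in order of nondecreasing size of these sets. Every string enlarges the hypothesis. Thus it makes $P_k$ mind changes even on a text for the single $k$-TSS language $\Sigma^*$.

\subsection{Efficient Algorithm}

Let $m$ be finite. Theorem~\ref{thm:galois} suggests the following learner $\mathcal A_m$, which is a string extension learner in the sense of \cite{Heinz}.
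\begin{enumerate}
\item Start with $\cZ=\emptyset$.
\item On reading $w$, replace $\cZ$ by $\cZ\cup\alpha_{k,m}(\{w\})$.
\item At each stage output $\cZ$, as a description of $\gamma_{k,m}(\cZ)$.
\end{enumerate}
A string $w$ contributes at most $(|w|+2)^m$ tests. For fixed $m$, both updating and deciding membership therefore take time polynomial in the total length of the strings involved. If the target is $L\in\cU_{k,m}$, the hypothesis $\cl_m(S)$ satisfies $S\subseteq\cl_m(S)\subseteq L$, and $\cZ$ stabilizes at $\alpha_{k,m}(L)$. So $\mathcal A_m$ identifies $L$.

\begin{example}
Let $k=m=2$ and $S=\{abaca,abada,acada\}$. In any union of two $2$-TSS languages containing $S$, one component contains two of these strings, and hence contains $a\{ba,ca,da\}^*$. This language is itself $2$-TSS and contains $S$, so it is the hypothesis of $\mathcal A_2$.
\end{example}

Counting the $m$-tests bounds the number of mind changes, but with the wrong leading constant. To get the right one we combine conservation of flow in $G_k$ with the triangular criterion for linear independence \cite{BF}. The lower bound borrows from \cite{TS} the idea of adding arbitrary edges to a Hamiltonian cycle.

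\begin{theorem}\label{thm:bounded}
Let $c_0=1$, $c_1=2(n-1)$ and $c_2=(n-1)^2$. Let $a(k,m)$ be the largest number of mind changes of $\mathcal A_m$ on any text. Then
\[
s+\sum_{i=0}^2c_i\binom{r}{m-i}\le\MC(k,m)\le a(k,m)\le s+\sum_{i=0}^2c_i\binom{r+1+m-i}{m-i}.
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $H$ be the edge set of a Hamiltonian cycle of $G_k$, and let $B=H\cup\{{\bullet}\mathbf0,\mathbf0{\bullet}\}$. Choose any subset of the $r$ edges outside $H$, at most one feature ${\bullet}u$ with $u\ne\mathbf0$, and at most one feature $v{\bullet}$ with $v\neq\mathbf0$. By Proposition~\ref{prop:walk}, the chosen features form a set $\varphi(w)\setminus B$. Exactly $\sum_ic_i\binom r{m-i}$ of these sets have $m$ elements. The short strings give $s$ further sets of size one. Apply Lemma~\ref{lem:lex}.

\emph{Upper bound.} Short strings cause at most $s$ mind changes. Let $w_1,\dots,w_h$ be the long strings that cause one, in order of appearance. For each $i$ there is an $m$-test $E_i\subseteq\varphi(w_i)$ that is not contained in $\varphi(w_j)$ for any $j<i$.

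Let $x_e(w)$ be the number of occurrences of $e$ in $\bullet w\bullet$, regarded as a real function on long strings. Put $f_i=\prod_{e\in E_i}x_e$. Then $f_i(w_i)>0$ and $f_i(w_j)=0$ for $j<i$. So $f_1,\dots,f_h$ are linearly independent.

Since long strings are walks, every vertex $y$ satisfies
\begin{equation}\label{eq:flow}
x_{\bullet y}+\sum_{e\text{ with head }y}x_e=x_{y\bullet}+\sum_{e\text{ with tail }y}x_e.
\end{equation}
Fix a spanning tree of the undirected multigraph underlying $G_k$. It leaves out $r+1$ edges. Deleting a tree edge $e$ splits the tree into two parts, and no other tree edge joins them. Summing (\ref{eq:flow}) over one part expresses $x_e$ linearly in the variables of the non-tree edges and the variables $x_{\bullet y}$ and $x_{y\bullet}$. The identities $\sum_yx_{\bullet y}=\sum_yx_{y\bullet}=1$ then eliminate $x_{\bullet\mathbf0}$ and $x_{\mathbf0\bullet}$.

Thus each $f_i$ is a polynomial of degree at most $m$ in $r+1$ edge variables, $n-1$ prefix variables and $n-1$ suffix variables. A string has just one prefix feature, so $x_{\bullet y}^2=x_{\bullet y}$, and $x_{\bullet y}x_{\bullet y'}=0$ for $y\ne y'$. The same holds for suffixes. Hence the $f_i$ lie in the span of the monomials of degree at most $m$ with at most one prefix factor and at most one suffix factor. There are $\sum_ic_i\binom{r+1+m-i}{m-i}$ such monomials, and this number bounds $h$. \qed
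\end{proof}

\begin{corollary}\label{cor:sharp}
If $q^k\to\infty$ and $2\le m=o(q^{k/2})$, then (\ref{eq:bounded}) holds, and $a(k,m)\sim\MC(k,m)$. Both $q$ and $k$ may vary.
\end{corollary}
\begin{proof}
As $r\ge q^k/2$, we have $m^2=o(r)$. So $\binom rj$ and $\binom{r+1+j}j$ are both $(1+O(m^2/r))\,r^j/j!$, uniformly for $0\le j\le m$. Moreover $n-1\sim n=r/(q-1)$, and $s<n$ is negligible against $c_2$. Substitute in Theorem~\ref{thm:bounded}. \qed
\end{proof}

\begin{corollary}\label{cor:all}
For $1\le m\le q^k$ we have $\ln\MC(k,m)=\Theta(m\ln(2q^k/m))$, with absolute constants.
\end{corollary}
\begin{proof}
Each mind change of $\mathcal A_m$ adds an $m$-test, and there are at most $(3\mathrm eq^k/m)^m$ of these. For the lower bound let $j=\min(m,\lfloor r/2\rfloor)$. Then $\MC(k,m)\ge\MC(k,j)\ge\binom rj\ge(r/j)^j$, where $r/j\ge2$ and $r\ge q^k/2$. \qed
\end{proof}

\subsection{Arbitrary Unions}

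It remains to estimate $P_k$. In this subsection $q$ is fixed, and implied constants may depend on it. Let $R_k$ be the number of nonempty edge sets of walks in $G_k$, and $W_k$ the number of strongly connected edge sets. In the terminology of \cite{TS}, they count the representable and the circularly representable subsets of $\Sigma^k$. Clearly $W_k\le R_k\le P_k$.

We first replace connectivity by a local condition. We then show that, for a suitable choice of that condition, the count for $G_{k+1}$ is exactly the $q$-th power of the count for $G_k$.

\begin{definition}
Let $X\subseteq\Sigma^{k-1}$. Its \emph{density} is $|X|/n$, and it is \emph{decycling} if it meets every directed cycle of $G_k$, loops included. A set $T\subseteq\Sigma^k$ is \emph{$X$-balanced} if each vertex outside $X$ is the head of an edge of $T$ exactly when it is the tail of an edge of $T$. The number of $X$-balanced sets is denoted $N_k(X)$.
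\end{definition}

\begin{lemma}\label{lem:repair}
If $X$ is decycling and has density $\varepsilon$, then the logarithms of $W_k$, $R_k$, $P_k$ and $N_k(X)$ differ from each other by $O(q^k\varepsilon\log(2/\varepsilon)+k)$.
\end{lemma}
\begin{proof}
For a vertex set $Y\supseteq X$, let $H_Y$ consist of the edges of the closed walks $\mathbf0y\mathbf0$ with $y\in Y$. This set is strongly connected and touches all of $Y$. Each of its edges is a prefix or a suffix of some $y$, of a length $1\le i\le k-1$, padded with zeros on the left or on the right, respectively. Therefore
\[
|H_X|\le2\sum_{i=1}^{k-1}\min(|X|,q^i)\le2|X|\bigl(\log_q(1/\varepsilon)+3\bigr).
\]
For the last inequality, the terms with $q^i\le|X|$ sum to at most $2|X|$, and there are at most $\log_q(1/\varepsilon)+1$ other terms. Also $|H_{X\cup\{u,v\}}|\le|H_X|+4k$ for all vertices $u,v$.

Let $T$ be $Y$-balanced. From a vertex touched by $T$ we can follow edges of $T$ forwards as long as we are outside $Y$. Since $Y$ is decycling, we reach $Y$. The same holds backwards, so $T\cup H_Y$ is strongly connected. The map $T\mapsto T\cup H_Y$ is at most $2^{|H_Y|}$-to-one, and every strongly connected set is $Y$-balanced. Hence
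\[
W_k\le N_k(Y)\le2^{|H_Y|}W_k.
\]
Finally, the edge set of a walk from $u$ to $v$ is $(X\cup\{u,v\})$-balanced. So
\[
P_k\le s+\sum_{u,v}N_k(X\cup\{u,v\})\le2n^2\,2^{|H_X|+4k}\,W_k.
\]
These bounds and $W_k\le R_k\le P_k$ prove the lemma. \qed
\end{proof}

\begin{definition}
A \emph{pointer} on $G_k$ is a map $\pi\colon\Sigma^{k-1}\to\{1,\dots,k-1\}$. An edge from $x$ to $y$ is \emph{good} if $\pi(y)=\pi(x)-1$, and \emph{bad} otherwise. The set of endpoints of bad edges is denoted $X_\pi$.
\end{definition}

The pointer decreases along good edges, so every cycle contains a bad edge and $X_\pi$ is decycling. Pointers with few bad edges are provided by the random minimizers of \cite{SWA,Roberts}. We recall the argument.

\begin{lemma}\label{lem:pointer}
There is a pointer $\pi$ on $G_k$ such that $X_\pi$ has density $O(1/k)$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil3\log_qk\rceil$. We may assume that $k$ is large, so that $\ell\le k/2$. Order $\Sigma^\ell$ uniformly at random, and let $\pi(x)$ be the leftmost position at which the least substring of length $\ell$ of $x$ starts.

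Take a uniformly random edge. Two given positions start equal substrings of length $\ell$ with probability $q^{-\ell}$, even if these overlap. So its $k-\ell+1$ substrings of length $\ell$ are distinct, except with probability at most $k^2q^{-\ell}\le1/k$. When they are distinct, the edge is good unless the least of them is the first or the last. This has probability $2/(k-\ell+1)$. Hence some order gives $O(q^k/k)$ bad edges. \qed
\end{proof}

The next lemma is the main step. It uses Lempel's homomorphism \cite{Lempel}, which makes $G_{k+1}$ a $q$-fold cover of $G_k$; see \cite{GLN} for coverings and local limits of de Bruijn graphs. The point is that a pointer splits this cover into disjoint sheets over the good edges.

\begin{lemma}\label{lem:lift}
For every pointer $\pi$ on $G_k$ there is a pointer $\pi'$ on $G_{k+1}$ such that $X_{\pi'}$ has the same density as $X_\pi$ and
\[
N_{k+1}(X_{\pi'})=N_k(X_\pi)^q.
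\]
\end{lemma}
\begin{proof}
Let $D(a_1\cdots a_j)=(a_2-a_1)\cdots(a_j-a_{j-1})$, with differences modulo $q$. This maps the vertices and edges of $G_{k+1}$ onto those of $G_k$, and commutes with taking heads and tails. The $q$ preimages of a string differ by adding a constant to all symbols. Consequently, an edge has exactly one preimage starting at each preimage of its tail, and exactly one ending at each preimage of its head.

Put $\pi'=\pi\circ D$. An edge of $G_{k+1}$ is good exactly when its image is. So there are $q$ times as many bad edges, and $X_{\pi'}=D^{-1}(X_\pi)$ has the density of $X_\pi$.

For $c\in\Sigma$, let $V_c$ consist of the vertices $x$ of $G_{k+1}$ whose symbol at position $\pi'(x)$ is $c$. Each fibre of $D$ has exactly one vertex in $V_c$, since $\pi'$ is constant on the fibre. A good edge from $x$ to $y$ satisfies
\[
y_{\pi'(y)}=x_{\pi'(y)+1}=x_{\pi'(x)},
\]
so it stays inside one $V_c$. Thus the graph of good edges of $G_{k+1}$ consists of $q$ disjoint copies of the graph of good edges of $G_k$. In each copy, $X_{\pi'}$ corresponds to $X_\pi$.

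Bad edges have both endpoints in $X_\pi$, so balance places no condition on them. If $G_k$ has $b$ bad edges and $N$ sets of good edges that are $X_\pi$-balanced, then $N_k(X_\pi)=2^bN$. In the same way $N_{k+1}(X_{\pi'})=2^{qb}N^q$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $q\ge2$ there is a constant $\beta_q$ such that, whenever $q^k+2\le m\le\infty$,
\[
\ln\MC(k,m)=q^k\left(\ln\beta_q+O\!\left(\frac{\log k}{k}\right)\right).
\]
The same estimate holds for $\ln R_k$ and $\ln W_k$.
\end{theorem}
\begin{proof}
Take $\pi$ from Lemma~\ref{lem:pointer} and put $b_k=q^{-k}\ln N_k(X_\pi)$. Let $K\ge k$. Applying Lemma~\ref{lem:lift} $K-k$ times gives a decycling set $X$ of $G_K$, of density $O(1/k)$, with $q^{-K}\ln N_K(X)=b_k$. By Lemma~\ref{lem:repair},
\[
|q^{-K}\ln P_K-b_k|=O\!\left(\frac{\log k}k+\frac K{q^K}\right)=O\!\left(\frac{\log k}k\right),
\]
uniformly in $K\ge k$. So $q^{-K}\ln P_K$ is a Cauchy sequence. Call its limit $\ln\beta_q$. Comparing $K=k$ with $K\to\infty$ gives the estimate for $\ln P_k$. Theorem~\ref{thm:exact} transfers it to $\MC(k,m)$, and Lemma~\ref{lem:repair} to $R_k$ and $W_k$. \qed
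\end{proof}

For $q=2$, the statement about $W_k$ answers the first open problem of \cite[Section 7]{TS}.

To locate $\beta_q$, let $M(A,B)$ be the number of subsets of $\Sigma\times\Sigma$ whose two projections are $A$ and $B$. This defines a symmetric nonnegative matrix $M$, indexed by the subsets of $\Sigma$, whose entries sum to $2^{q^2}$. Its largest eigenvalue $\rho$ is also its Euclidean operator norm.

\begin{proposition}\label{prop:spectral}
$1<M(\Sigma,\Sigma)^{1/q^2}\le\beta_q\le\rho^{1/q^2}<2$.
\end{proposition}
\begin{proof}
Let $X$ be a decycling set of density $O(1/k)$. By Lemma~\ref{lem:repair}, $q^{-k}\ln N_k(X)$ tends to $\ln\beta_q$.

For $z\in\Sigma^{k-2}$, the \emph{gate} $z$ consists of the $q^2$ edges $azb$; these are the nets of \cite{TS}. Its inputs are the vertices $az$ and its outputs are the vertices $zb$. There are $g=q^{k-2}$ gates, and every vertex is an input of one gate and an output of one gate. Regard each vertex outside $X$ as a \emph{wire}. Split each vertex of $X$ into two wires: a \emph{source}, for its role as an input, and a \emph{sink}, for its role as an output. A cyclic dependency among the gates would give a cycle of $G_k$ avoiding $X$. So we can order the gates so that every input is a source or an output of an earlier gate.

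A \emph{configuration} assigns a bit to each wire. It gives each gate $z$ the set $A_z$ of symbols $a$ whose input $az$ has bit $1$, and the set $B_z$ of symbols $b$ whose output $zb$ has bit $1$. Given $T\subseteq\Sigma^k$, assign $1$ to an input exactly when it is the tail of an edge of $T$, and to an output exactly when it is the head of one. The two rules agree on all wires precisely when $T$ is $X$-balanced. Hence
\begin{equation}\label{eq:gates}
N_k(X)=\sum_{\text{configurations}}\ \prod_zM(A_z,B_z).
\end{equation}
The configuration of all ones gives $N_k(X)\ge M(\Sigma,\Sigma)^g$.

Now process the gates in order. Initially the $|X|$ sources are \emph{live}, and each gate replaces its $q$ live inputs by its $q$ outputs. So (\ref{eq:gates}) equals $\mathbf1^{\mathsf T}M_1\cdots M_g\mathbf1$. Here $\mathbf1$ is the all-ones vector of dimension $2^{|X|}$, and each $M_i$ is the tensor product of $M$ with an identity matrix, up to permutations of rows and columns. Thus $N_k(X)\le2^{|X|}\rho^g$.

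Letting $k\to\infty$ proves the two inner inequalities. For the outer ones, $M(\Sigma,\Sigma)>1$, and $\rho$ is at most the Frobenius norm of $M$, which is smaller than the sum of its entries. \qed
\end{proof}

\section{Case Study}\label{sec:case}

\paragraph{Two symbols.}
For $q=2$ and $2\le m=o(2^{k/2})$, Corollary~\ref{cor:sharp} reads
\[
\MC(k,m)\sim(m^2+m+1)\,\frac{2^{(k-1)m}}{m!}.
\]
For arbitrary unions, the upper bound of Proposition~\ref{prop:spectral} is accurate to within $0.001$.

\begin{proposition}
Let $q=2$, $t=(5+\sqrt{33})/2$ and $p=1/(1+t^2)$. Then $\rho=t+2$ and
\[
1.6468<\rho^{(1-p^2)/4}\le\beta_2\le\rho^{1/4}<1.6478.
\]
\end{proposition}
\begin{proof}
With the subsets in the order $\emptyset,\{0\},\{1\},\Sigma$,
\[
M=\begin{pmatrix}1&0&0&0\\0&1&1&1\\0&1&1&1\\0&1&1&7\end{pmatrix}.
\]
Since $t^2=5t+2$, the lower block has the positive eigenvector $(1,1,t)$ with eigenvalue $t+2$. So $\rho=t+2$, and Proposition~\ref{prop:spectral} gives the upper bound.

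Put $\rho_\emptyset=1$ and $\rho_A=\rho$ for $A\ne\emptyset$. By the eigenvector equation,
\[
Q(A,B)=M(A,B)\,t^{|B|-|A|}/\rho_A
\]
is a stochastic matrix. Moreover $t^{2|A|}Q(A,B)$ is symmetric in $A$ and $B$. So $Q$ preserves the distribution proportional to $t^{2|A|}$. This is the distribution of two independent bits, each equal to $0$ with probability $p$.

Generate a random configuration for (\ref{eq:gates}) as follows. Give the sources independent bits, each $0$ with probability $p$. Then let each gate in turn draw $B_z$ from $Q(A_z,\cdot)$. By induction, the live bits are always independent with this same distribution. Hence the number $J$ of gates with $A_z\neq\emptyset$ has mean $(1-p^2)g$.

Each configuration has probability at most $\prod_zQ(A_z,B_z)$, and
\[
\prod_zM(A_z,B_z)=\rho^J\,t^{\sum_z(|A_z|-|B_z|)}\prod_zQ(A_z,B_z).
\]
In the exponent of $t$, all wires cancel except the sources and sinks, so this exponent is at least $-|X|$. By (\ref{eq:gates}) and Jensen's inequality,
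\[
N_k(X)\ge t^{-|X|}\,\mathbb E[\rho^J]\ge t^{-|X|}\rho^{(1-p^2)g}.
\]
As $g=2^k/4$ and $|X|=O(2^k/k)$, the lower bound follows. Numerically, $\rho=7.37228\ldots$ and $p^2=0.001121\ldots$, and the two bounds are $1.64686\ldots$ and $1.64778\ldots$. \qed
\end{proof}

\paragraph{Many symbols.}
When the window is fixed and the alphabet grows, the optimum for arbitrary unions can also be found up to a factor $1+o(1)$.

\begin{proposition}
For fixed $k\geq 2$ and $q\to\infty$, $\MC(k,\infty)\sim q^{2k-2}\,2^{q^k}$.
\end{proposition}
\begin{proof}
Clearly $P_k\le s+n^22^{q^k}$. Choose $T\subseteq\Sigma^k$ uniformly at random, and fix vertices $u,v$. For each symbol $a$ absent from $uv$, the walk $uav$ has $k$ edges, all containing $a$. These walks are pairwise edge-disjoint. So $T$ contains none of them with probability at most $(1-2^{-k})^{q-2k+2}=o(n^{-2})$. Thus almost every $T$ is strongly connected and touches all vertices. Each such $T$ gives $n^2$ feature sets by Proposition~\ref{prop:walk}. Apply Theorem~\ref{thm:exact}. \qed
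\end{proof}

\section{Conclusion}

We have strengthened the identification theorem of \cite{LHV} to matching upper and lower bounds on mind changes. Arbitrary unions cost $\beta_q^{(1+o(1))q^k}$ mind changes, and unions of $q^k+2$ languages already cost exactly as much. For $2\le m=o(q^{k/2})$ components the cost is given by (\ref{eq:bounded}), and the learner $\mathcal A_m$ is asymptotically optimal.

Some questions remain. We have no closed form for $\beta_q$. For $m$ between the orders $q^{k/2}$ and $q^k$, we have the order of $\log\MC(k,m)$ but no asymptotic formula. Finally, $\mathcal A_m$ describes the target by tests, while the learner of Proposition~\ref{prop:chain} lists a minimum number of components by exhaustive search. We leave open whether, for fixed $m$, an asymptotically optimal learner can produce a polynomially long list of $k$-test vectors in polynomial time as soon as the closure of the sample equals the target.

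\begin{thebibliography}{99}
\bibitem{AJS} Ambainis, A., Jain, S., Sharma, A.: Ordinal mind change complexity of language identification. Theoret. Comput. Sci. 220(2), 323--343 (1999)
\bibitem{BF} Babai, L., Frankl, P.: Linear Algebra Methods in Combinatorics. Lecture notes, University of Chicago (1992)
\bibitem{GV} Garc\'ia, P., Vidal, E.: Inference of $k$-testable languages in the strict sense and application to syntactic pattern recognition. IEEE Trans. Pattern Anal. Mach. Intell. 12(9), 920--925 (1990)
\bibitem{Gold} Gold, E.M.: Language identification in the limit. Inform. Control 10(5), 447--474 (1967)
\bibitem{GLN} Grigorchuk, R., Leemann, P.-H., Nagnibeda, T.: Lamplighter groups, de Bruijn graphs, spider-web graphs and their spectra. arXiv:1502.06722 (2015)
\bibitem{Heinz} Heinz, J.: String extension learning. In: ACL 2010, pp. 897--906 (2010)
\bibitem{LZ} Lange, S., Zeugmann, T.: Language learning with a bounded number of mind changes. In: STACS 1993. LNCS, vol. 665, pp. 682--691 (1993)
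\bibitem{Lempel} Lempel, A.: On a homomorphism of the de Bruijn graph and its applications to the design of feedback shift registers. IEEE Trans. Comput. C-19(12), 1204--1209 (1970)
\bibitem{LHV} Linard, A., de la Higuera, C., Vaandrager, F.: Learning unions of $k$-testable languages. arXiv:1812.08269 (2018)
\bibitem{LS} Luo, W., Schulte, O.: Mind change efficient learning. Inform. Comput. 204(6), 989--1011 (2006)
\bibitem{MP} McNaughton, R., Papert, S.: Counter-Free Automata. MIT Press (1971)
\bibitem{PV} Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. J. ACM 35(4), 965--984 (1988)
\bibitem{Roberts} Roberts, M., Hayes, W., Hunt, B.R., Mount, S.M., Yorke, J.A.: Reducing storage requirements for biological sequence comparison. Bioinformatics 20(18), 3363--3369 (2004)
\bibitem{SWA} Schleimer, S., Wilkerson, D.S., Aiken, A.: Winnowing: local algorithms for document fingerprinting. In: SIGMOD 2003, pp. 76--85 (2003)
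\bibitem{TS} Tan, S., Shallit, J.: Sets represented as the length-$n$ factors of a word. arXiv:1304.3666 (2013)
\bibitem{Wright} Wright, K.: Identification of unions of languages drawn from an identifiable class. In: COLT 1989, pp. 328--333 (1989)
\end{thebibliography}

\end{document}
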